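# How Many Reports Reveal an Epidemic? The Sharp Threshold on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Milling, Caramanis, Mannor and Shakkottai asked when a snapshot of a few infected nodes distinguishes an epidemic from a sickness that strikes nodes independently. They gave conditions under which logarithmically many reports suffice. We determine how far such guarantees can be pushed on the random $d$-regular graph, for fixed $d\ge3$ and an even number $n$ of nodes. Suppose that an SI epidemic has reached about $n^\alpha$ nodes, of which about $n^\beta$ report, where $0<\beta<\alpha<1$. We find an explicit critical exponent $\beta^*(\alpha)$. Above it, a polynomial-time test with no tuning parameters succeeds. Below it, no test distinguishes the epidemic from a random sickness of unknown prevalence. The exponent is positive exactly when $\alpha>(d-2)/((d-1)\log(d-1))$. Thus an epidemic covering a vanishing fraction of a bounded-degree network can remain invisible after polynomially many error-free reports.

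## 1 Introduction

A clinic that sees a small sample of patients would like to know whether their illness is contagious. If it is, the patients should lie unusually close together in the contact network. Milling et al. [1] turned this idea into tests based on the smallest ball and the smallest tree containing the reporting nodes.

On grids, their ball test works with $\log n$ reports even when a constant fraction of the nodes is infected. On sparse Erdős–Rényi graphs their guarantees are much weaker. They require either an infection of size at most $n^\gamma$, for an unspecified constant $\gamma$, or a constant reporting probability and an infection of size below $\sqrt n$. This leaves open whether rapidly expanding networks defeat those particular tests or all tests.

We answer this question for random regular graphs. Almost all nodes of such a graph have identical local neighborhoods, so the evidence must come from the relative positions of the reports.

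### 1.1 Setting and Results

Throughout, $b=d-1$, $\lambda=d-2$, and logarithms are natural. Define $\alpha_c=\lambda/(b\log b)$ and

$$
\beta_1(\alpha)=\max_{1\le p\le2}\Big\{\alpha p\,\frac{b-b^{1/p}}{b-1}-(p-1)\Big\},\qquad
\beta_2(\alpha)=\frac12\Big(1-(1-\alpha)\frac{\log b}{\log(d/2)}\Big).
$$

The critical exponent is

$$
\beta^*(\alpha)=\begin{cases}0,&\alpha\le\alpha_c,\\ \min\{\beta_1(\alpha),\beta_2(\alpha)\},&\alpha>\alpha_c.\end{cases}
$$

For fixed $d\ge3$ and $0<\beta<\alpha<1$, our contributions are as follows.

**(i) Converse.** If $\beta<\beta^*$, the law of the reports is within $o(1)$ in total variation of a mixture of random sicknesses. In particular, no guarantee with polylogarithmically many reports extends beyond $\alpha_c$.

**(ii) Algorithm.** If $\beta>\beta^*$, the Scan Algorithm succeeds, knowing only the graph and the reports. It searches for a source with too many paths to the reports, which attains $\beta_1$. It also searches for an excess of close pairs, which attains $\beta_2$ when $\alpha>\alpha_c$.

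**(iii) Dependence on the degree.** For $d\le10$, the search for a source attains the optimal exponent at every $\alpha$. For $d\ge11$, close pairs determine the threshold once $\alpha$ is near $1$.

| $d$ | $\alpha_c$ | $\lim_{\alpha\uparrow1}\beta^*(\alpha)$ |
|---|---|---|
| 3 | 0.721 | $3-2\sqrt2$ |
| 5 | 0.541 | $1/3$ |
| 10 | 0.405 | $1/2$ |

**(iv) Graph comparison.** The same exponent governs the problem of deciding which of two independent random $d$-regular graphs carried the epidemic.

### 1.2 Related Work

The problem of [1] was extended to noisy reports in [2, 3]. The closest positive result is that of Meirom et al. [3]. They count adjacent reporting pairs, which in our notation requires $\beta>\alpha/2$. Our exponent is strictly smaller for every $\alpha<1$. Khim and Loh [4] give permutation tests with risk bounds. These works give sufficient conditions, and we know of no earlier matching converse on sparse random graphs. Recent work on inference from cascades [5, 6] observes infection times, which are unavailable here.

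We use several existing ideas. The constant $\alpha_c$ reflects the hop count of first-passage percolation [7]. The curve $\beta_1$ resembles the sparse-mixture detection boundary [8] and the $L^p$ mixing exponents of non-backtracking walks [9]. Our overlap calculation follows the method for planted subgraphs, applied to trees in [10], with fractional moments in the manner of Gallager [11]. Coupling an epidemic to a branching process with "ghosts" is classical [12].

The main difficulty is that, for large $\alpha$, a sample from the branching process contains polynomially many ghosts, so the coupling alone fails. We remove the ghosts by an exact inclusion–exclusion. We handle the resulting signs by a contraction related to the noise-operator inequalities in [13, Chapter 10].

### 1.3 Outline of the Paper

Section 2 states the main theorem and describes the infection. Section 3 analyzes the algorithm, Section 4 proves the converse, and Section 5 treats graph comparison.

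## 2 The Model

### 2.1 Objective

Let $G=(V,E)$ be a uniformly random $d$-regular graph on $n$ nodes, with $n\to\infty$ through even integers. An epidemic starts at a uniform node $o$ and crosses edges after independent mean-one exponential times. Let $S$ be the infected set at time $t$. Each node of $S$ reports independently with probability $q$, giving the set $S_{\rm rep}$. We take

$$m:=e^{\lambda t}=n^\alpha,\qquad q=n^{\beta-\alpha}.$$

In a *random sickness*, nodes fall sick independently with a common unknown probability and report in the same way. A Type I error mistakes a random sickness for an epidemic, and a Type II error does the reverse.

**Theorem 1.** *Fix $d\ge3$ and $0<\beta<\alpha<1$.*

*(a) If $\beta>\beta^*(\alpha)$, the Type I error of the Scan Algorithm tends to zero uniformly over random sicknesses. Its Type II error given $G$ tends to zero in probability.*

*(b) If $\beta<\beta^*(\alpha)$, there is a mixture $P_0$ of random sicknesses, independent of $G$ and with sickness probabilities $n^{\alpha-1+o(1)}$, such that*

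$$\mathbb E\; d_{\rm TV}\big(\mathrm{Law}(S_{\rm rep}\mid G),\,P_0\big)\to0 .$$

By thinning the reports, (b) also holds for every smaller $q$.

We write $\Lambda$ for a fixed power of $\log n$ that may increase from line to line, and $\delta$ for a positive constant that may decrease. "Whp" means with probability tending to one.

We first record some calculus. For $1<z\le b$, put

$$
\Phi(z)=z\log\frac bz+z-1,\qquad I(z)=\alpha-\frac{\alpha\Phi(z)}\lambda,\qquad \Delta(z)=1-\frac{\alpha(b-z+z\log z)}\lambda .
$$

With $z=b^{1/p}$, the objective defining $\beta_1$ equals $I(z)-(p-1)\Delta(z)$, and its derivative in $p$ is $-\Delta(z)$. It is therefore concave in $p$. Since $\Delta(b)=1-\alpha/\alpha_c$, we have $\beta_1=0$ exactly when $\alpha\le\alpha_c$. Also,

$$0<\log b-\log(d/2)\le\lambda/d, \tag{1}$$

which gives $0<\beta_2<\alpha/2$ for $\alpha_c\le\alpha<1$.

The function $\beta_2-\beta_1$ is concave in $\alpha$ and positive at $\alpha_c$. At $\alpha=1$ it equals $\frac12-\frac{\sqrt b-1}{\sqrt b+1}$, which is nonnegative exactly when $b\le9$. This gives item (iii).

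### 2.2 Graph Structure

For $d\ge3$, the union of $d$ independent uniform perfect matchings is simple with probability bounded away from zero. Conditioned on being simple, it is contiguous to the uniform $d$-regular graph [14]. Hence a graph property holding whp for the matchings holds whp for the uniform graph. We work with the matchings, and color each edge by its matching.

An *embedding* is an injective, color-preserving graph homomorphism. If $H$ is properly edge-colored and has $e=o(\sqrt n)$ edges, a given injection of its nodes into $V$ is an embedding with probability

$$(1+O(e^2/n))\,n^{-e}. \tag{2}$$

We write $\chi(H)$ for the number of nodes minus the number of edges.

When we expose $G$ along walks, a *hit* is a step along an unexposed edge to an exposed node. While $O(\log n)$ edges are exposed, each step is a hit with conditional probability at most $\Lambda/n$. The number of hits is the cycle rank of the exposed graph. A graph of cycle rank $r$ has at most $2^r$ self-avoiding paths between any two nodes.

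### 2.3 Infection Model

The color words with no two consecutive letters equal form a rooted $d$-regular tree. Give its edges independent mean-one exponential weights. The *birth time* $\tau(u)$ is the weight of $\mathrm{line}(u)$, the path from the root to $u$. The words born by time $t$ are the *particles*, and they form a tree $\mathcal T$ independent of $G$.

Let $\pi(u)$ be the node reached by following $u$ from $o$. The root is *real*. In order of birth, a particle is real if its parent is real and no earlier real particle has the same image. Otherwise it is a *ghost*. The images of the real particles evolve exactly as the epidemic.

**Lemma 1.** *Let $m=n^{\alpha+o(1)}$. Whp $\mathcal T$ is* regular, *meaning that:*

- *its depth is $O(\log n)$;*
- *for each particle $a$ and $\tau(a)\le s\le t$, at most $\Lambda e^{\lambda(s-\tau(a))}$ descendants of $a$ are born by time $s$;*
- *$|\mathcal T|\ge2m/\log n$.*

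*Proof.* The expected number of particles at depth $h$ is at most $db^{h-1}t^h/h!$, which gives the first property. The number of births below a particle within time $s$ is negative binomial, with success probability $e^{-\lambda s}$ and shape $b/\lambda$ (or $d/\lambda$ at the root). It therefore lies stochastically between one geometric variable and a sum of three. The lower bound gives the third property. The upper bound gives the second, by a union bound over integer ages and over particles, since $\mathbb E|\mathcal T|=O(m)$. ∎

We also use Biggins's theorem [15]. For fixed $1<z<b$, the number of words of length $\lfloor zs\rfloor$ born by time $s$ is almost surely

$$e^{s\Phi(z)+o(s)}\qquad(s\to\infty). \tag{3}$$

### 2.4 Collisions

A *diagram* $D$ of order $j=j(D)\ge0$ consists of a particle $u$, its *tip*, and pairs of particles $(w_1,a_1),\dots,(w_j,a_j)$, its *ears*. We call $w_l$ an *ear-end* and $a_l$ its *host*. With $U_0=\mathrm{line}(u)$ and $U_l=U_{l-1}\cup\mathrm{line}(w_l)$, we require:

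- $w_l\notin U_{l-1}$ and $a_l\in U_{l-1}\setminus\{w_1,\dots,w_{l-1}\}$;
- $\tau(w_l)<\tau(a_l)$ and $\tau(u)>\tau(w_1)>\dots>\tau(w_j)$;
- the graph $H(D)$, obtained from $U(D)=U_j$ by gluing each ear-end to its host, is properly colored.

The tip and the ear-ends are the *ends* of $D$. Let $s(D)$ be the earliest birth time of an end. No particle born before $s(D)$ is glued.

The diagram is *realized* if $\pi$ induces an embedding of $H(D)$. Given a regular $\mathcal T$, for bounded $j$ this has probability $(1+O(\Lambda/n))n^{-j}$, by (2).

**Lemma 2.** *For every particle $u$,*

$$\mathbf 1\{u\text{ is real}\}=\sum_{D\text{ realized, with tip }u}(-1)^{j(D)}.$$

*Proof.* For a realized $D$, an *intruder* is a real particle outside $U(D)$, born before $s(D)$, whose image lies in $\pi(U(D))$. Induction on birth time shows:

(∗) If $s\le s(D)$ and no intruder is born before $s$, then every particle of $U(D)$ born by time $s$ is real.

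Let $X(D)$ indicate that $D$ is realized and has no intruder. For order zero, $X(D)=\mathbf 1\{u\text{ is real}\}$. It suffices to prove, and then iterate, the identity

$$X(D)=\mathbf 1\{D\text{ is realized}\}-\sum_{D'}X(D'),$$

where $D'$ ranges over the extensions of $D$ by one ear. Both sides vanish if $D$ is not realized.

Suppose $D$ is realized and $w$ is its earliest intruder. Let $a\in U(D)$ be the particle with image $\pi(w)$ that is not an ear-end. By (∗), $\tau(a)>\tau(w)$. The proper ancestors of $w$ outside $U(D)$ are real and are not intruders, so their images are distinct and avoid $\pi(U(D))$.

Gluing $w$ to $a$ also keeps the coloring proper. Indeed, the parent of $w$ shares its image with no other particle of $U(D)\cup\mathrm{line}(w)$, so the last edge of $\mathrm{line}(w)$ shares its image with no other edge. Thus $D'=D+(w,a)$ is a realized diagram. It has no intruder, because $w$ was earliest and $\mathrm{line}(w)$ is real.

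Conversely, suppose $X(D+(w,a))=1$. By (∗), $w$ is real, and hence an intruder of $D$. An earlier intruder would have to lie on $\mathrm{line}(w)\setminus U(D)$, whose other particles avoid $\pi(U(D))$. So $w$ is the earliest intruder, and the extension is unique. ∎

In particular, a ghost either has a self-intersecting line or is the tip of a realized diagram of order one. Given a regular $\mathcal T$, therefore,

$$\mathbb P(u\text{ is a ghost}\mid\mathcal T)\le\Lambda m/n. \tag{4}$$

It follows that whp $|S|=n^{\alpha+o(1)}$ and $|S_{\rm rep}|=n^{\beta+o(1)}$.

## 3 Infection vs. Random Sickness: The Algorithm

### 3.1 The Scan Algorithm

Let $W_h=db^{h-1}$. Let $\mathrm{Paths}_h(v,x)$ count the self-avoiding paths of length $h$ from $v$ to $x$, and let $\mathrm{Max}_h(v)=\max_x\mathrm{Paths}_h(v,x)$.

> **Scan Algorithm**
>
> **Input:** $G$ and $S_{\rm rep}$. Put $k=|S_{\rm rep}|$.
>
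> For each $1\le h\le\log_bn$, put $\kappa=kW_h/n$. Return INFECTION if either test fires:
>
> - *Path test:* some $v$ has $\sum_{x\in S_{\rm rep}}\mathrm{Paths}_h(v,x)>\kappa+\mathrm{Max}_h(v)(\sqrt\kappa+1)\log^2n$.
> - *Pair test:* more than $k^2b^h(\log n)^2/n$ pairs of reports lie within distance $h$.
>
> If neither test ever fires, return RANDOM.

There are $O(n)$ paths for each $v$ and $h$, so the running time is polynomial.

Under a random sickness, $S_{\rm rep}$ is uniform given its size. By Bernstein's inequality for sampling without replacement, the path test fires at a given $(v,h)$ with probability $e^{-\Omega(\log^2n)}$. By Markov's inequality, the pair test fires at a given $h$ with probability $O(\log^{-2}n)$. Hence the Type I error vanishes.

### 3.2 The Path Test

For each $\varepsilon>0$ there is a constant $C$ such that, with probability $1-O(1/n)$,

$$\mathrm{Max}_h(v)\le C\quad\text{for all }v\text{ and all }h\text{ with }b^h\le n^{1-\varepsilon}. \tag{5}$$

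Indeed, if the paths between two nodes span cycle rank at least $r$, then at most $r+1$ of them make $r$ hits. The expected number of such tuples is at most $nW_h^{r+1}(\Lambda/n)^r$, which is below $n^{-2}$ for a large constant $r$.

The signal can be much smaller than $\kappa$, so we need a precise estimate of the background. For this purpose, view the epidemic as first-passage percolation on $G$. Call a word of length $h$ *bypassed* if its walk from $o$ is self-avoiding and its endpoint remains within passage time $t$ of $o$ after the walk's middle edge is deleted. Let $\xi$ be the fraction of words that are bypassed, and let $\zeta=|S|/n$.

**Lemma 3.** *If $h\to\infty$ and $b^h\le m$, then $\mathbb E(\xi-\zeta)^2\le\Lambda\epsilon$, where $\epsilon=b^{-h/2}m/n$.*

*Proof.* Since $\epsilon\ge1/n$, we may ignore events of probability $\Lambda/n$. We thus assume (5), and that all self-avoiding paths from $o$ of weight at most $t$ have $O(\log n)$ edges.

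For $i=1,2$, take independent uniform nodes $x_i$ and uniform words $u_i=u_i'\gamma_iu_i''$ of length $h$, with middle letter $\gamma_i$. Follow $u_i'$ from $o$ to a node $a_i$. Follow the reverse of $u_i''$ from $x_i$ to a node $a_i^*$.

For $Z\subseteq\{1,2\}$, form $G_Z$ by the following switch for each $i\in Z$. Delete the edges of color $\gamma_i$ at $a_i$ and $a_i^*$, join $a_i$ to $a_i^*$, and join their former partners. Give the new edges fresh weights.

The nodes $a_i^*$ are uniform and independent of $G$ and the words. Re-pairing a node with a uniform partner preserves a uniform matching. Hence, provided $u_1'\ne u_2'$ when both switches are made, the following hold up to probability $\Lambda/n$:

- $G_Z$ has the law of $G$ and is independent of the words;
- for $i\in Z$, the walk $u_i$ in $G_Z$ is self-avoiding, ends at $x_i$, and has middle edge $a_ia_i^*$;
- given $G_Z$ and the words, the edge joining the former partners is uniform among the edges of its color.

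A path in $G_{\{1\}}$ that avoids both new edges is a path in $G$. Thus $\mathbb E\xi\le\mathbb E\zeta+\Lambda/n\le\Lambda m/n$.

Let $A_Z$ be the event that $u_1'\neq u_2'$ and both $x_i$ are reached in $G_Z$ by time $t$, each avoiding its own middle edge if $i\in Z$. Then

$$\mathbb P(A_Z)=\mathbb E\big[\xi^{|Z|}\zeta^{2-|Z|}\big]+O(\Lambda\epsilon).$$

It remains to compare $A_Z$ with $A_\emptyset$.

On $A_\emptyset\setminus A_Z$, one of the two infection paths in $G$ contains some $a_i$ or $a_i^*$. Given the weighted graph and $x_1,x_2$, this has probability at most $\Lambda b^{-h/2}$, by (5). The paths exist with probability $O(m/n)$.

On $A_Z\setminus A_\emptyset$, the path reaching some $x_i$ in $G_Z$ uses a new edge. Choose this path without reference to the other word. It uses a uniformly placed edge with probability at most $\Lambda/n$. It exists and uses the other word's middle edge with probability at most $(\Lambda m/n)\,b^{-h/2}$.

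So $\mathbb E\xi^2$, $\mathbb E\xi\zeta$ and $\mathbb E\zeta^2$ agree up to $\Lambda\epsilon$. ∎

**Proposition 1.** *If $\beta>\beta_1$ and $\beta_1\le\alpha/2$, the path test detects the epidemic whp.*

*Proof.* Take $v=o$ and $h=\lfloor zt\rfloor$, with $z$ chosen below, and write $I=I(z)$ and $\Delta=\Delta(z)$. Then $W_h/n=n^{-I-\Delta+o(1)}$, so $\kappa=n^{\beta-I-\Delta+o(1)}$.

Let $Y=\sum_{x\in S}\mathrm{Paths}_h(o,x)$. Given $S$ and $k$, the test statistic has mean $kY/|S|$. Both choices of $z$ below satisfy (5), so its variance is at most a constant times its mean. By (3) and (4), whp there are $n^{\alpha-I+o(1)}$ infection paths of length $h$.

*Case $\Delta(\sqrt b)>0$.* The maximizer $z_*=b^{1/p}$ defining $\beta_1$ has $\Delta(z_*)\ge0$ and $I(z_*)=\beta_1$. Take $z$ slightly smaller, so that $\Delta>0$ and $I<\beta$. The mean is at least $n^{\beta-I+o(1)}$, which exceeds $\kappa+1$ by a power of $n$. Chebyshev's inequality shows that the test fires whp.

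*Case $\Delta(\sqrt b)\le0$.* Take $z=\sqrt b$, so that $\beta_1=I-\Delta$. Since $2z\log z<z^2-1$, we have $b^h\le mn^{-\delta}$.

Almost no infection path is bypassed. Indeed, by Chernoff's bound the expected number of self-avoiding paths of length $h$ and weight at most $t$ is $O(e^{t\Phi(z)})$. A bypass requires an edge-disjoint path of weight at most $t$ between two nodes of the given path. This has conditional probability at most $\Lambda m/n$.

The fraction of words that are infection paths has square $b^{-h}m^2n^{-1-\beta_1+o(1)}$. The ratio of $\epsilon$ to this square is

$$b^{h/2}n^{\beta_1+o(1)}/m\le n^{-\delta}.$$

Lemma 3 therefore gives $Y\ge W_h|S|/n+n^{\alpha-I+o(1)}$ whp. So the mean exceeds $\kappa$ by at least $n^{\beta-I+o(1)}$. As $\beta>I-\Delta\ge I$, this excess is larger than $\sqrt\kappa+1$ by a power of $n$, and the test fires whp. ∎

### 3.3 The Pair Test

**Proposition 2.** *If $\alpha>\alpha_c$ and $\beta>\beta_2$, the pair test detects the epidemic whp.*

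*Proof.* For a small $\varepsilon>0$, let

$$s=\frac{(1-\varepsilon)(1-\alpha)\log n}{d\log(d/2)},\qquad h=\lfloor ds\rfloor .$$

By (1), $\lambda/\alpha<b\log b<\lambda+d\log(d/2)$, so $s<(1-\varepsilon)t$. Since $\beta_2>0$, we also have $h\le\log_bn$.

At time $t-s$, the tree has $me^{-\lambda s}n^{o(1)}$ edges waiting to be crossed, and their futures are independent. Apply (3) below each of them with $z=d/2$. Continuity of $\Phi$ absorbs the initial waiting time. Whp this gives $me^{-\lambda s}n^{o(1)}$ disjoint groups of particles, each of size $e^{s\Phi(d/2)}n^{o(1)}$ and diameter at most $h$. By (4), whp half of the groups are at least half real. Keep equally many real particles from each of these.

Since $2\Phi(d/2)-\lambda=d\log(2b/d)$, the expected number of reporting pairs within groups is

$$n^{2\beta-\alpha+o(1)}(2b/d)^{ds}\ \ge\ n^{2(\beta-\beta_2)-O(\varepsilon)}\to\infty .$$

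It exceeds the test's threshold by a factor $n^{\varepsilon(1-\alpha)+o(1)}$. The counts $X$ in different groups are independent, each with $\operatorname{Var}X=O(\mathbb EX+(\mathbb EX)^2)$. As the number of groups diverges, Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 1(a).* If $\beta^*=\beta_1$, then $\beta_1\le\alpha/2$ and Proposition 1 applies. Otherwise Proposition 2 applies. ∎

## 4 Infection vs. Random Sickness: The Converse

We first treat an infection of fixed size.

**Proposition 3.** *Let $0<\beta<\beta^*(\alpha)$, $M=n^{\alpha+o(1)}$ and $k=\lceil n^\beta\rceil$. Sample $k$ nodes independently and uniformly from the first $M$ infected nodes. The expected total variation distance between their law given $G$ and the uniform law on $V^k$ tends to zero.*

In Sections 4.1–4.4, reset $t$ so that $m=e^{\lambda t}=M\log n$. We use $K=2Bk$ auxiliary samples, for a constant $B$ fixed later. Since $\beta<\alpha/2$,

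$$K^2\le mn^{-\delta}. \tag{6}$$

### 4.1 Sampling Diagrams

Fix $J$ with $J(1-\alpha)>\alpha$. Given a regular $\mathcal T$, the expected number of realized diagrams of order $J$ is at most $\Lambda m(m/n)^J=o(1)$. So whp all realized diagrams have order below $J$.

Two diagrams are *separated* if every particle of $U(D)\cap U(D')$ is born strictly before both $s(D)$ and $s(D')$. Then no end or host of one lies in the other. Two realized diagrams *clash* unless they are separated and $\pi$ makes no identifications on $U(D)\cup U(D')$ beyond the prescribed gluings.

**Lemma 4.** *Given a regular $\mathcal T$, the expected number of clashing pairs of orders below $J$ is at most $\Lambda m$.*

*Proof.* List the ends of both diagrams by decreasing birth time, and expose their lines in that order. Lists making more than $2J$ hits contribute at most $(\Lambda m/n)^{2J}=o(1)$. We may thus assume that the exposed graph has at most $\Lambda$ self-avoiding paths from $o$.

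A tip can be added in at most $\Lambda m$ ways. An ear can be added in at most $\Lambda$ ways in expectation, because its line either stays in the exposed graph or makes a hit. It therefore suffices to count lists that first clash at their last end $x$.

If $x$ is a tip, then it lies in the exposed tree or its line makes a hit. This leaves $\Lambda$ choices in expectation, and a total of $\Lambda m$.

Now let $x$ be an ear-end with host $a$. The earlier pair does not clash. Hence $x$ is not in the exposed tree, since $\pi(x)=\pi(a)$ would be an unprescribed identification. The proper ancestors of $x$ are born before all glued particles. So $\mathrm{line}(x)$ leaves the exposed tree along an unexposed edge and must make a hit. There are two cases.

- *The earlier pair has a common particle born at or after $\tau(x)$.* Suppose it is born in $(s-1,s]$. An end of the second diagram must descend from it, so the expected number of earlier pairs is at most $\Lambda m^2e^{-\lambda s}$. There are at most $\Lambda e^{\lambda s}$ choices of $x$, each needing a hit. Summing over $s$ gives $\Lambda m^2/n$.
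- *It has no such particle.* Then the new pair is separated, so a clash requires a hit before the last step of $\mathrm{line}(x)$. The host $a$ is not common, so all exposed edges at $\pi(a)$ belong to the diagram of $x$. The last step is therefore a second hit. The total is at most $\Lambda m^3/n^2$. ∎

Call a diagram *late* if its order is below $J$ and its ear-ends are born after $t_0=(\log n)/(2\lambda)$. Realized diagrams of order below $J$ that are not late number at most $\Lambda m/\sqrt n$ in expectation.

For each tip, the sum of $(-1/n)^{j(D)}$ over late diagrams is $1+o(1)$. Since $|\mathcal T|\ge2M$, there is a time $t'\le t$, depending only on $\mathcal T$, such that the set $\mathcal D$ of late diagrams with tips born by $t'$ satisfies

$$\bar M_+-\bar M_-=M+O(1).$$

Here $\bar M_+$ and $\bar M_-$ are the sums of $n^{-j(D)}$ over the even and odd orders in $\mathcal D$. Note that $\bar M_-=o(M)$.

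Let $M_\pm$ count the realized even and odd diagrams in $\mathcal D$. By (2) and Lemma 4, $\mathbb E[(M_\pm-\bar M_\pm)^2\mid\mathcal T]\le\Lambda m$. Hence whp the following event $\mathcal E$ holds:

- $\mathcal T$ is regular and no diagram of order $J$ is realized;
- at most $\Lambda\sqrt m$ realized diagrams are not late;
- $|M_\pm-\bar M_\pm|\le\Lambda\sqrt m$, and at most $\Lambda m$ pairs clash.

On $\mathcal E$, define three measures on the realized diagrams of $\mathcal D$:

$$
\tilde\nu(D)=\frac{(-1)^{j(D)}}{M_+-M_-},\qquad
\nu_0(D)=\frac{2-(-1)^{j(D)}}{M_++3M_-},\qquad
\nu_1=\frac{\tilde\nu+\nu_0}2 .
$$

Both $\nu_0$ and $\nu_1$ are probability measures. Let $\tilde\mu,\mu_0,\mu_1$ be the images of these measures under $D\mapsto\pi(\text{tip})$. Let $\mu$ be uniform on the first $M$ infected nodes. That set and the infected set at time $t'$ are nested, so Lemma 2 gives

$$\tilde\mu=2\mu_1-\mu_0,\qquad\|\tilde\mu-\mu\|_1\le\Lambda/\sqrt m. \tag{7}$$

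The next lemma removes the minus sign, at the price of a constant factor in the sample size. Densities and norms are taken with respect to uniform measures.

**Lemma 5.** *For $1<p\le2$ there is an integer $B=B(p)$ with the following property. For any random probability measures $\mu_0,\mu_1$ on $V$ and any event $\mathcal E$, let $\tilde L$ and $L$ be the densities of*

$$\mathbb E\big[\mathbf 1_{\mathcal E}(2\mu_1-\mu_0)^{\otimes k}\big]\quad\text{and}\quad\mathbb E\big[\mathbf 1_{\mathcal E}(\mu_1^{\otimes B}\otimes\mu_0^{\otimes B})^{\otimes k}\big].$$

*Then $\|\tilde L\|_p\le\|L\|_p$.*

*Proof.* Let $r\ge2$ be conjugate to $p$. Write a function on $V$ as $f=a+f_0$, with $a$ constant and $f_0$ of mean zero, and put

$$Tf=a+\frac1B\sum_{l=1}^B\big(2f_0(x_l)-f_0(x_{B+l})\big).$$

By homogeneity and strict convexity,

$$|a+x|^r-|a|^r-r|a|^{r-2}ax\ \asymp_r\ |a|^{r-2}x^2+|x|^r.$$

The Marcinkiewicz–Zygmund inequality gives $\|Tf-a\|_s\le C_rB^{-1/2}\|f_0\|_s$ for $s\in\{2,r\}$. So $T$ is a contraction on $L^r$ for large $B$. By Fubini's theorem, so is $T^{\otimes k}$.

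The integral of $Tf$ against $\mu_1^{\otimes B}\otimes\mu_0^{\otimes B}$ equals the integral of $f$ against $2\mu_1-\mu_0$. Hence $\langle\tilde L,F\rangle=\langle L,T^{\otimes k}F\rangle$ for every $F$, and duality gives the claim. ∎

We apply Lemma 5 conditionally on $G$. From now on, norms also average over $G$. It remains to bound $L$, which describes $K$ independently sampled diagrams.

### 4.2 Overlaps

Let $\rho_0,\rho_1$ be the weights $\nu_0,\nu_1$ with $\bar M_\pm$ in place of $M_\pm$. They depend only on $\mathcal T$, and

$$\rho_i(D)\le\Lambda/m,\qquad\sum_{D\in\mathcal D}\rho_i(D)n^{-j(D)}=1.$$

On $\mathcal E$ we have $\nu_i=(1+o(1/K))\rho_i$ on realized diagrams.

Consider the following experiment. Draw $\mathcal T$. If it is regular, draw $D_1,\dots,D_K$ independently with probabilities $\rho(D)n^{-j(D)}$, using the appropriate $\rho\in\{\rho_0,\rho_1\}$ for each. Let $\mathbf E$ denote expectation restricted to regular trees and pairwise separated diagrams. Let $H$ be the glued union of the diagrams, with tips labeled $1,\dots,K$. It has at most $\Lambda K=o(\sqrt n)$ edges.

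The part of $L$ coming from samples with no clash is at most $(1+o(1))L^\circ$, where

$$L^\circ(G,x)=\mathbf E\Big[n^{K-\chi(H)}\,\#\{\text{embeddings of }H\text{ in }G\text{ sending each tip }i\text{ to }x_i\}\Big].$$

Write $\mathbb E[\,\cdot\mid H]$ for expectation when $G$ is conditioned to contain a fixed copy of $H$ and $x$ lists its tips. By (2) and Jensen's inequality, for $0<\theta\le1$,

$$\mathbb E(L^\circ)^{1+\theta}\le(1+o(1))\,\mathbf E\Big[\big(\mathbb E[L^\circ\mid H]\big)^\theta\Big]. \tag{8}$$

To bound the inner expectation, take an independent copy $H'$ and classify its embeddings by their intersection $F$ with $H$. The tips are necessarily matched. Placing the remaining nodes and edges shows that a given overlap contributes at most $(1+o(1))n^{K-\chi(F)}$. Thus a component with $r$ tips contributes $n^{r-\chi}$.

Because the colorings are proper, any one matched pair of nodes determines its whole component. There are three kinds of component.

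- A tree with no tip contributes $1/n$. At most $\Lambda K^2$ are possible, so summing over sets of them costs a factor $1+o(1)$.
- A tree with one tip contributes $1$, and is determined by that tip.
- From any other component, repeatedly delete nodes of degree one that are not tips. This preserves $r$ and $\chi$. It leaves a *core*: a connected subgraph with at least one edge, whose nodes of degree one are all tips.

Consequently,

$$\mathbb E[L^\circ\mid H]\le(1+o(1))\sum_{\mathcal F}\mathbf E\big[\mathrm{emb}(\mathcal F,H')\big]\prod_{F\in\mathcal F}n^{r(F)-\chi(F)}. \tag{9}$$

Here $\mathcal F$ ranges over families of disjoint cores in $H$, including the empty family. The quantity $\mathrm{emb}(\mathcal F,H')$ counts embeddings that preserve tip labels and send non-tips to non-tips.

### 4.3 Counting Cores

We lift a core $F\subseteq H$ to $\mathcal T$. Each edge has a unique preimage. For each node, take its preimage that is not an ear-end. These edges and particles form a forest. We call its components *pieces* and their roots *tops*. If there are $c$ pieces and $g$ ear-ends, then $\chi(F)=c-g$.

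A *leaf* is a particle with no child in the forest. A leaf that is neither a tip nor an ear-end is a *sink*. A sink has degree at least two in $F$, so it hosts an ear-end of the forest. Designate one such ear-end as its *partner*.

Give each leaf $v$ a *deadline* $t_v$, and put $m_v=e^{\lambda t_v}$. For a sink and its partner, $t_v$ is the sink's birth time rounded up to the grid $t,t-1,\dots$. Then $\sqrt n\le m_v\le m$, because the diagrams are late. All other leaves have deadline $t$. Every leaf is born by its deadline.

The *plan* $P$ is this abstract rooted colored forest, together with its tip labels, hosts, partners and deadlines. It determines $F$. We consider only plans that can occur. Put $\sigma=r+g$. A plan has at most $2\sigma$ leaves and $e\le\Lambda\sigma$ edges.

Each plan will be assigned an exponent $p\in(1,2]$. We write

$$\theta=p-1,\qquad z=b^{1/p},\qquad y=\frac{z-1}\lambda,\qquad\psi=py\le1,$$

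and define

$$
A(P)=z^{-e}m^{-r}n^{-g}\prod_{\text{sinks }v}\frac K{m_v}\ \prod_{\text{pieces}}\ \max_N\Big[N\prod_{\text{leaves }v}\Big(\frac{m_v}N\Big)^y\Big].
$$

In each piece, $N$ ranges from $1$ to the least $m_v$ among its leaves.

**Lemma 6.** *The $\mathbf E$-expected number of ways to place plans $P_1,\dots,P_h$ as disjoint cores of $H$ is at most $\prod_i\Lambda^{\sigma(P_i)}A(P_i)$.*

*Proof.* Treat all the plans as one forest, with totals $r,g,\sigma$. In a placement in $\mathcal T$, call a sink *linked* if some top lies strictly below it, and *free* otherwise. No particle of the forest lies strictly below a free sink.

*Step 1: the probability that the diagrams contain a given placement.* By separation, each host lies in exactly one diagram, its *owner*. Choose the owner of each free sink, in $K$ ways.

This determines the owner of every ear in the forest. To see this, take the last-born particle of the forest at or below the ear's host. It belongs to the same diagram. If it is a tip or a free sink, that diagram is known. Otherwise it is an ear-end, and we repeat with its host, which is born later.

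The diagrams are independent given $\mathcal T$, and at most $\sigma$ of them are constrained. We sum $\rho(D)n^{-j(D)}$ one end at a time:

- a prescribed tip contributes at most $\Lambda/m$;
- a prescribed ear contributes $1/n$;
- an unconstrained end contributes at most $\Lambda$;
- an end required to lie below a free sink $v$ contributes at most $\Lambda/m_v$, by regularity.

Each free sink needs an end of the last kind, and different free sinks need different ends. So the probability is at most

$$\Lambda^\sigma m^{-r}n^{-g}\prod_{v\text{ free}}K/m_v .$$

*Step 2: the expected number of placements in $\mathcal T$.* Let each linked sink point to the earliest-born top strictly below it. Two sinks cannot point to the same top, since otherwise the top of the lower sink's piece would be an earlier choice for the upper sink. Fix the set of linked sinks and their pointers, at a cost of $2^\sigma$ and at most $\Lambda K$ per pointer.

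Suppose a piece with $e'$ edges has its top born at time $s$. If it meets its deadlines, its total edge weight is at most $\sum_v(t_v-s)$. By Chernoff's bound, this has probability at most

$$z^{-e'}\exp\Big((z-1)\sum_v(t_v-s)\Big)=z^{-e'}\prod_v(m_v/N)^y,\qquad N=e^{\lambda s}.$$

Now select the tops in order of birth, revealing the weights of a piece when its top is selected. The pieces are disjoint. So the edge above the next top, and the edges of its piece, are not among those revealed early.

As long as the population bounds of Lemma 1 hold, candidates for the next top are born at rate at most $\Lambda e^{\lambda s}$. If a sink $v$ points to that top, then $v$ lies in an earlier piece and the rate is at most $\Lambda e^{\lambda s}/m_v$. Take conditional expectations, starting from the last top, and sum over the orders of the tops. This gives a product of one integral over $s$ for each piece, where a top at the root adds the term $s=0$.

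Each piece thus contributes at most $\Lambda z^{-e'}\max_NN\prod_v(m_v/N)^y$, and each linked sink at most $\Lambda K/m_v$. Combining this with Step 1 proves the lemma. ∎

The two exponents $\beta_1$ and $\beta_2$ enter in the next lemma.

**Lemma 7.** *The exponents $p(P)$ can be chosen from a fixed finite subset of $(1,2]$ so that*

$$\sum_P\Lambda^{\sigma}A(P)^{p}\,n^{\theta(r+g-c)}=o(1).$$

*Proof.* We first count the plans with given $r,g,c,e$. Join the pieces into one tree using $c-1$ of the gluings. This tree has $O(\sigma)$ nodes of degree one and at most $\Lambda\sigma$ edges. It therefore has at most $\Lambda^\sigma$ uncolored shapes, including the positions of tops, tips and ear-ends, the partner designations and the deadlines. It has $O(b^e)$ colorings and at most $K^r$ tip labelings. Each of the other $g-c+1$ ear-ends has at most $\Lambda K$ possible hosts.

So it suffices to prove that

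$$R(P):=K^{r+g-c+1}b^eA(P)^pn^{\theta(r+g-c)}\le n^{-\delta\sigma}.$$

Since $z^p=b$, the colorings cancel, and

$$R(P)=K\prod_{\text{pieces}}\max_N\Big[\frac{N^p}{Kn^\theta}\prod_{\text{leaves }v}\omega_vN^{-\psi}\Big]. \tag{10}$$

The leaf weights are as follows, where a sink and its partner share their joint factor equally:

$$
\omega_{\rm tip}=\eta:=Kn^\theta m^{\psi-p},\qquad
\omega_{\rm sink}^2=\omega_{\rm partner}^2=\frac{K^{p+1}m_v^{2\psi-p}}n,\qquad
\omega_{\text{other ear-end}}=\frac{Km^\psi}n .
$$

Let $p=p_*>1$ attain the maximum defining $\beta_1$. The inequality $\beta<\beta_1$ says that $\eta\le n^{-\delta}$. We need three estimates.

(E1) *Every leaf has $\omega_v\le n^{-\delta}$.* An ear-end that is not a partner has $\omega_v=\eta(m/n)^p$. For sinks and partners, it suffices to check the extreme values of $m_v$. At $m_v=m$ we have $\omega_v^2\le\eta^2$. At $m_v=\sqrt n$ we have $\omega_v^2=Kn^{\psi-1}(K/\sqrt n)^p\le\eta$.

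(E2) *The ratio $\omega_vm_v^{p-\psi}/(Kn^\theta)$ is $1$ for a tip and at most $n^{-\delta}$ otherwise.* Its square is $(K/n)^\theta(m_v/n)^p$ for sinks and partners. The ratio is $(m/n)^p$ for other ear-ends.

(E3) *Put $\hat\omega_v^2=\omega_v^2m_v^{p-2\psi}n^{-\theta}$. Then $\hat\omega_v^2=(K^2/n)(n/m)^p$ for a tip, and $\hat\omega_v^2\le(m/n)^p$ otherwise.* The other values are $K^{p+1}/n^p$ and $(K^2/n)(m/n)^p$, so this follows from (6).

In each piece, apply (E2) to one leaf and (E1) to the rest. Every leaf then contributes $n^{-\delta}$, except at most one tip per piece. It remains to absorb the leading factor $K$ in (10).

*Plans with $g\ge1$.* Consider the piece containing the earliest-born ear-end $w$ in some placement. Its top is not a tip, and it is born too early to host an ear-end of the forest. So the top has at least two children, and the piece has another leaf $v$.

The leading $K$, the prefactor of this piece, and the leaves $w,v$ together contribute

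$$N^{p-2\psi}n^{-\theta}\omega_w\omega_v.$$

If $p\le2\psi$, this is at most $n^{-\delta}$ by (E1). Otherwise, by (E3), it is at most

$$\hat\omega_w\hat\omega_v\le\max\{K/\sqrt n,\,(m/n)^p\}\le n^{-\delta}.$$

After halving $\delta$, all leaves except at most one tip per piece still contribute $n^{-\delta}$. As $c\le g+1$, they number at least $\max\{g,r-1\}\ge\sigma/3$.

*Plans with $g=0$.* There is one piece, with $r\ge2$ tips, and $R(P)\le K\eta^{r-1}$. This suffices when $r$ exceeds a constant. For the remaining values of $r$, and for any choice of $p$, (10) reads

$$R(P)=n^{-\theta}\eta^r\max_{1\le N\le m}N^{p(1-yr)}.$$

Let $y_*$ correspond to $p_*$. If $y_*\ge1/r$, keep $p_*$, so that $R(P)\le\eta^r$. Otherwise choose $p\in(1,p_*)$ with $y=1/r$. Then $R(P)=n^{r(\beta-\varphi(1/r))+o(1)}$, where

$$\varphi(y)=(1-y)\big(\alpha-(1-\alpha)\theta(y)\big),\qquad\theta(y)=\frac{\log b}{\log(1+\lambda y)}-1 .$$

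Both $1-y$ and $\theta(y)$ are nonnegative, decreasing and convex on $(0,1]$. Their product is thus convex, and $\varphi$ is concave. Moreover,

$$\varphi(1/2)=\beta_2>\beta,\qquad\varphi(y_*)=\beta_1+y_*(p_*-1)>\beta.$$

Since $y_*<1/r\le1/2$, we conclude that $\varphi(1/r)>\beta$. ∎

### 4.4 Proof of Proposition 3

A given core admits at most $\Lambda^\sigma$ plans with a given $\sigma$. Indeed, ear edges and tops are subsets of size $O(\sigma)$ chosen from at most $\Lambda\sigma$ positions. After enlarging $\Lambda$, Lemma 6 therefore gives

$$\mathbf E[\mathrm{emb}(\mathcal F,H')]\le\prod_{F\in\mathcal F}A(F),\qquad A(F):=\max_{P\text{ a plan of }F}\Lambda^{\sigma(P)}A(P).$$

Give $F$ the value $\theta(F)$ of a maximizing plan. Let $Y_\theta\ge1$ be the sum of $\prod_FA(F)n^{r(F)-\chi(F)}$ over families of disjoint cores of $H$ with $\theta(F)=\theta$. By (9), $\mathbb E[L^\circ\mid H]\le(1+o(1))\prod_\theta Y_\theta$.

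Subadditivity of $x^\theta$, the embedding bound applied to $H$, and Lemma 7 give

$$\mathbf E\,Y_\theta^\theta\le\exp\Big(\sum_{F:\theta(F)=\theta}A(F)^{1+\theta}n^{\theta(r(F)-\chi(F))}\Big)=1+o(1).$$

Let $\theta_0$ be the least value of $\theta$ divided by the number of values, and put $p_0=1+\theta_0$. Hölder's inequality and (8) yield $\|L^\circ\|_{p_0}\le1+o(1)$. The same argument applies uniformly to every subset of the $K$ samples.

We now restore the clashes. Write $L=\sum_{j\ge0}L_j$, where $L_j$ comes from samples whose largest family of disjoint clashing pairs has size $j$. Then $\|L_0\|_{p_0}\le1+o(1)$. On $\mathcal E$, two independent samples clash with probability at most $\Lambda/m$, so

$$\|L_j\|_1\le(\Lambda K^2/m)^j\le n^{-\delta j}.$$

Deleting the $2j$ paired samples leaves no clash. Each deleted coordinate increases the density by a factor of at most $n$, so for $j\ge1$,

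$$\|L_j\|_{p_0}\le2(Kn)^{2j}\le n^{4j}.$$

By interpolation, some constant $p\in(1,p_0)$ satisfies $\|L_j\|_p\le n^{-\delta j/2}$ for all $j\ge1$. Hence $\|L\|_p\le1+o(1)$. This $p$ does not depend on the constant $B$, so we may take $B=B(p)$.

Lemma 5 gives $\|\tilde L\|_p\le1+o(1)$, while $\mathbb E\tilde L=\mathbb P(\mathcal E)\to1$. Since

$$|x|^p-1-p(x-1)\ge c_p\min\{|x-1|,|x-1|^2\},$$

it follows that $\|\tilde L-1\|_1\to0$. Finally, by (6) and (7), the true density differs from $\tilde L$ in $L^1$ by at most

$$\mathbb P(\mathcal E^c)+(1+\Lambda/\sqrt m)^k-1=o(1).\qquad∎$$

### 4.5 Observation at a Fixed Time

*Proof of Theorem 1(b).* Return to $m=e^{\lambda t}=n^\alpha$. We show that $|S|$ is asymptotically independent of $G$ and the order of infection.

Given the graph and this order, the waiting times are independent exponentials with rates $c_i=\lambda i+2-2x_i$. Here $x_i$ is the cycle rank of the subgraph induced by the first $i$ infected nodes. Exposing edges as nodes are infected gives $\mathbb Ex_i=O(i^2/n)$. Since $x_i$ is nondecreasing, Markov's inequality at dyadic values of $i$ shows that whp $x_i\le in^{-\delta}$ for all $i\le m\log n$.

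The conditional probability that $|S|=M$ is $f_M(t)/c_M$, where $f_M$ is the density of the sum of the first $M$ waiting times. The same formula with rates $\lambda i+2$ gives $\mathbb P(|\mathcal T|=M)$.

On the event above, the first two rates agree in the two models. The sum of the first two waiting times has a bounded Lipschitz density. The remaining waiting times can be coupled with total expected discrepancy $O(n^{-\delta}\log n)$. So the two probabilities differ by $O(n^{-\delta}(\log n)/M)$, which sums to $o(1)$ over $M\le m\log n$.

We may therefore stop the infection at an independent size $M$, distributed as $|\mathcal T|$ conditioned to lie in $[m/\log n,\,m\log n]$. Fix $\beta'\in(\beta,\beta^*)$. The number of reports is $\mathrm{Bin}(M,q)$, and whp it is at most $n^{\beta'}=o(\sqrt M)$. So sampling with and without replacement agree up to $o(1)$. By Proposition 3 at $\beta'$, the reports are within $o(1)$ of a uniform set of that size.

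Let $P_0$ draw $M$ and then make each node sick with probability $M/n$. Its reports form a uniform set of size $\mathrm{Bin}(n,qM/n)$. The bound $d_{\rm TV}(\mathrm{Bin}(N,a),\mathrm{Poisson}(Na))\le a$ of [16] shows that the two size distributions differ by at most $2q=o(1)$. ∎

## 5 Graph Comparison Problem

Let $G_1$ and $G_2$ be independent uniform $d$-regular graphs on $V$. They have independent neighborhoods in the sense of [1]. The epidemic spreads on one of them, and we must decide which.

**Corollary 1.** *Fix $d\ge3$ and $0<\beta<\alpha<1$. If $\beta>\beta^*(\alpha)$, the causative network can be identified whp in polynomial time. If $\beta<\beta^*(\alpha)$, the two error probabilities of every test sum to $1-o(1)$.*

*Proof.* Above the threshold, run the Scan Algorithm on $G_1$. An epidemic on $G_1$ is detected by Theorem 1(a). An epidemic on $G_2$ gives reports that are independent of $G_1$ and uniform given their number, so the algorithm returns RANDOM whp.

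Below the threshold, Theorem 1(b) shows that whp both laws of the reports, given the two graphs, are within $o(1)$ of the same $P_0$. ∎

## 6 Conclusions

On random regular graphs of fixed degree, the number of reports needed to recognize an epidemic of size about $n^\alpha$ has exponent $\beta^*(\alpha)$, for every $0<\alpha<1$. Past $\alpha_c$, no test can work with logarithmically many reports. Two statistics, paths from a candidate source and close pairs of reports, together attain the optimal exponent, so no more elaborate measure of clustering can improve it.

We have not treated the critical case $\beta=\beta^*$, infections of size $n^{1-o(1)}$, or irregular graphs such as Erdős–Rényi graphs, where the degrees of the reporting nodes are a further source of evidence.
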